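\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimally Efficient Sequential Calibration from a Single Elimination Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu showed that a linear loss over monotone calibration maps is minimized by a threshold, and that an optimal threshold can be updated in $O(\log N)$ time per sample. We derive both statements from one inequality: a score can be deleted if its loss coefficient is handed to its left neighbor when nonnegative, and to its right neighbor otherwise. Deleting all scores proves that a threshold is optimal. Deleting them in rounds gives the sequential algorithm, which stores only shorter copies of the original problem. The proof is self-contained and needs no description of the minimizers, auxiliary summaries or merging lemma. The time bound is deterministic and worst-case, and tied scores are allowed.
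\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
Calibration turns the scores of a trained classifier into probabilities. To respect the ranking the classifier has learned, the calibration map is usually required to be nondecreasing. When the criterion is the classification error, with or without weights, the loss is linear in this map. For linear losses, the main result of \cite{source} has two parts:
\begin{itemize}
\item Some optimal map is a thresholding function \cite[Theorem 4, which contains Theorems 1--3]{source}.
\item When the samples arrive in arbitrary order, an optimal threshold can be maintained in $O(\log N)$ time per sample \cite[Theorem 5]{source}.
\end{itemize}
This paper gives a simpler proof of the whole result.

\subsection{Literature Review}

\subsubsection{Grouping and Merging}
The proof in \cite{source} starts from a minimizer and determines its shape in three steps (Lemmas 8--10). It then attaches a four-entry summary to blocks of samples, bounds the depth and the changes of a hierarchy of blocks (Lemmas 11 and 12), and proves a rule for merging summaries (Lemma 13). The same plan is followed for unimodal maps in \cite{unimodal}.

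\subsubsection{Level Sets and Augmented Trees}
The simplest alternative we know is assembled from three standard ingredients. First, by the layer-cake formula, a monotone map is an average of thresholding functions, which reduces the problem to finding a largest prefix sum. Second, the total and the best prefix of a block can be computed from those of its parts. Third, such summaries can be maintained in a balanced search tree. The last two steps appear, for the more general maximum-sum interval problem, in \cite{cortes} for a fixed set of points and in \cite[Lemma 3.2]{barbay} with insertions into an AVL tree. Each ingredient has its own proof, and a different choice of tree affects only the third.

\subsubsection{Contraction and Skip Lists}
Removing the elements of a list in rounds is known as list contraction, and repairing the rounds after an update as change propagation; see \cite{acar} and, for a deterministic version on trees, \cite{anderson}. We choose the rounds by the insertion rule of the deterministic 1--2 skip list \cite{munro}, which is node splitting in a 2--3 tree. These ideas are borrowed, and we prove the little that we need of them.

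\subsection{Contributions}
Both proofs above use one argument for the optimality of thresholds and another for computing the best one. We replace the two by a single reduction of the problem to itself (Lemma~\ref{lem:elim}). Since the reduced problem has the same form as the original, there is no summary to design and no composition rule to verify. It only remains to check that a local change stays local (Lemma~\ref{lem:local}).

The sign test in the reduction has precedents. It occurs in \cite{source} as a necessary condition on minimizers (Lemma 8) and in the merging rule (Lemma 13), and pooling neighbors is classical in isotonic regression \cite{ayer}. Our contribution is to use it as an elimination step, valid at any score and in any order, from which both parts of the result follow. For the first part alone, the layer-cake argument is about as short as ours; the saving over that route is that our argument also proves the algorithm's answer optimal.

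\section{Eliminating the Scores Leaves a Thresholding Function}

We state the problem for general linear losses, solve it, and then specialize to classification errors.

\subsection{Problem Definition}
The data are $N$ samples $(x_n,z_n)$, with scores $x_n\in[-\infty,\infty]$ and loss coefficients $z_n\in\mathbb{R}$. The scores need not be sorted or distinct. Fix real numbers $Q_0<Q_1$; the case $Q_0=Q_1$ is trivial.

\begin{definition}\label{def:problem}
Let $\Omega$ be the set of nondecreasing maps from $[-\infty,\infty]$ to $[Q_0,Q_1]$. The calibration problem is
\begin{align*}
\argmin_{C\in\Omega}\ \sum_{n=1}^{N}z_nC(x_n).
\end{align*}
\end{definition}

Let $\bot$ and $\top$ be two symbols placed below and above all of $[-\infty,\infty]$.

\begin{definition}\label{def:list}
A \emph{list} is a finite ordered set of points, starting at $\bot$ and ending at $\top$, with a real weight $w(u)$ at each point $u$. A \emph{gap} is a pair of consecutive points. A \emph{fit} is a nondecreasing function $q$ on the points with $q(\bot)=Q_0$ and $q(\top)=Q_1$. Its loss is $\sum_u w(u)q(u)$. A fit is \emph{hard} if its only values are $Q_0$ and $Q_1$.
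\end{definition}

The data define a list $\A_0$, whose inner points are the distinct scores and whose weights are $w(u)=\sum_{n:x_n=u}z_n$. Every $C\in\Omega$ gives a fit of $\A_0$ with the same loss. Conversely, a hard fit jumps at exactly one gap $(X_0,X_1)$, and is given by the thresholding function
\begin{align}
C(x)=\begin{cases}Q_0,&x\leq X_0,\\ Q_1,&x>X_0.\end{cases}\label{eq:threshold}
\end{align}
It therefore suffices to find an optimal fit of $\A_0$ that is hard.

\subsection{Optimality of Thresholding}

\begin{definition}\label{def:elim}
The \emph{heir} $u'$ of a point $u\neq\bot,\top$ is its left neighbor if $w(u)\geq0$, and its right neighbor otherwise. To \emph{eliminate} $u$ is to add $w(u)$ to $w(u')$ and delete $u$. To \emph{undo} this elimination is to extend a fit of the shortened list by $q(u)=q(u')$.
\end{definition}

\begin{lemma}\label{lem:elim}
Undoing an elimination turns an optimal fit of the shortened list into an optimal fit of the original list.
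\end{lemma}
\begin{proof}
Every fit of the original list satisfies
\begin{align}
w(u)\,q(u)\geq w(u)\,q(u').\label{eq:key}
\end{align}
Its loss is thus at least that of its restriction to the shortened list, and so at least the optimal loss there. The extended fit has exactly this loss, and it is nondecreasing because $u'$ is a neighbor of $u$.
\end{proof}

\begin{theorem}\label{thm:threshold}
The problem in Definition~\ref{def:problem} has a minimizer of the form \eqref{eq:threshold}.
\end{theorem}
\begin{proof}
Eliminate the scores of $\A_0$ in any order. The remaining list $\{\bot,\top\}$ has just one fit, which is optimal and hard. Undo the eliminations in reverse order. The fit stays optimal by Lemma~\ref{lem:elim}, and stays hard because values are only copied.
\end{proof}

In this process each $z_n$ travels along heirs to the end whose value $x_n$ receives. Hence the final weights of $\bot$ and $\top$ are
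\begin{align}
L_0=\sum_{n:x_n\leq X_0}z_n, && L_1=\sum_{n:x_n>X_0}z_n,\label{eq:L}
\end{align}
and the optimal loss is $Q_0L_0+Q_1L_1$.

\subsection{Application to Classification Errors}
For labels $y_n\in\{0,1\}$, a class weight $\alpha$ and sample weights $\beta_n$, the weighted error is
\begin{align*}
\sum_{n=1}^N\beta_n\big[\alpha y_n(1-C(x_n))+(1-y_n)C(x_n)\big].
\end{align*}
Up to a constant, this is the linear loss with $[Q_0,Q_1]=[0,1]$ and $z_n=\beta_n(1-(\alpha+1)y_n)$. Thus Theorem~\ref{thm:threshold} covers the plain, class weighted and sample weighted errors.

In \cite{source}, the sorted data are enclosed between two dummy samples at $-\infty$ and $\infty$, with $z_1\geq0\geq z_N$. Resetting their values to $Q_0$ and $Q_1$ preserves monotonicity and cannot increase the loss. The jump then comes after some index $\tau\in\{1,\ldots,N-1\}$, which is the form stated there.

\section{Optimally Efficient Recursive Elimination}

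We now use the freedom in the order of elimination to make updates cheap. Comparisons, additions and pointer operations have unit cost.

\subsection{Batch Optimization}
On sorted data, the proof of Theorem~\ref{thm:threshold} is already an $O(N)$ algorithm. We run it in rounds and retain the list left by each round.

\begin{definition}\label{def:tower}
A \emph{tower} is a sequence of lists $\A_0,\ldots,\A_D$, the last having only the points $\bot,\top$, such that for every $k<D$:
\begin{enumerate}
\item $\A_{k+1}$ results from $\A_k$ by eliminating some of its points, from left to right;
\item each gap of $\A_{k+1}$ has one or two points of $\A_k$ strictly inside it.
\end{enumerate}
\end{definition}

The lists are doubly linked, and each point is linked to its copy in the preceding list.

Within a round, no weight passes a surviving point. So the eliminations in a gap of $\A_{k+1}$ depend only on the weights strictly inside that gap, and they deposit those weights on its two ends. Writing $w_k$ for the weights of $\A_k$, we have, for $u\in\A_{k+1}$,
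\begin{align}
w_{k+1}(u)=w_k(u)+\text{deposits from the gaps at }u.\label{eq:local}
\end{align}
Evaluating \eqref{eq:local} takes at most four eliminations.

\subsection{Sequential Update}\label{sec:update}
Start with $D=0$ and $\A_0=\{\bot,\top\}$, with zero weights. Process each new sample $(x,z)$ as follows.
\begin{enumerate}
\item \emph{Locate.} For $k=D,\ldots,0$, find the gap $(l_k,r_k)$ of $\A_k$ with $l_k<x\leq r_k$. For $k<D$, it is one of the two or three gaps inside $(l_{k+1},r_{k+1})$.
\item \emph{Enter.} If $x<r_0$, insert $x$ into $\A_0$ with weight $z$. Otherwise add $z$ to $w_0(r_0)$.
\item \emph{Repair.} For $k=0,\ldots,D-1$: if three points of $\A_k$ now lie strictly between $l_{k+1}$ and $r_{k+1}$, insert the middle one into $\A_{k+1}$; in every case, recompute $w_{k+1}$ on $[l_{k+1},r_{k+1}]$ by \eqref{eq:local}. At the end, if $\A_D$ has gained a point, append the list obtained by eliminating it and increase $D$.
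\item \emph{Read.} Start at the only gap of $\A_D$. For $k=D-1,\ldots,0$, give the ends of the current gap the values $Q_0$ and $Q_1$, replay and undo the one or two eliminations inside it, and move to the gap of $\A_k$ where the value jumps. Report the final gap as $(X_0,X_1)$ and the weights of $\A_D$ as $(L_0,L_1)$.
\end{enumerate}

\subsection{Working Example}
Take the stream used in \cite{source}: $(1,1)$, $(8,-2)$, $(5,3)$, $(4,-4)$, $(6,5)$, $(3,-6)$, $(7,7)$, $(2,-8)$. After seven samples, the tower has the following weights, where a blank marks an absent point.
\begin{center}\small
$\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|cccccccccc}
 &\bot&1&2&3&4&5&6&7&8&\top\\\hline
\A_0&0&1& &-6&-4&3&5&7&-2&0\\
\A_1&1& & &-6& &4& &7& &-2\\
\A_2&1& & & & &5& & & &-2\\
\A_3&6& & & & & & & & &-2
\end{array}$
\end{center}
Step 4 visits the gaps $(\bot,\top)$, $(5,\top)$, $(7,\top)$ and $(7,8)$. The eighth sample changes only the bold entries.
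\begin{center}\small
$\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|cccccccccc}
 &\bot&1&2&3&4&5&6&7&8&\top\\\hline
\A_0&0&1&\mathbf{-8}&-6&-4&3&5&7&-2&0\\
\A_1&1& & &\mathbf{-14}& &4& &7& &-2\\
\A_2&1& & & & &\mathbf{-3}& & & &-2\\
\A_3&\mathbf{1}& & & & & & & & &\mathbf{-5}
\end{array}$
\end{center}
Now Step 4 visits $(\bot,\top)$, $(\bot,5)$, $(\bot,3)$ and $(1,2)$. The threshold lies between $1$ and $2$, with $(L_0,L_1)=(1,-5)$.

\subsection{Complexity Analysis}

\begin{lemma}\label{lem:local}
Steps 1--3 turn a tower for the old samples into a tower for the old samples together with $(x,z)$.
\end{lemma}
\begin{proof}
Step 2 makes $\A_0$ correct. By construction, each $\A_k$ changes only on $[l_k,r_k]$ and gains at most one point. For $k<D$, this interval lies in $[l_{k+1},r_{k+1}]$. So nothing changes strictly inside any other gap of $\A_{k+1}$, and \eqref{eq:local} still holds outside $[l_{k+1},r_{k+1}]$. The gap $(l_{k+1},r_{k+1})$ itself now holds one, two or three points. If it holds three, Step 3 splits it into two gaps holding one each. Step 3 then restores \eqref{eq:local} on $[l_{k+1},r_{k+1}]$. Finally, if a list is appended, its only gap holds exactly one point.
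\end{proof}

\begin{theorem}\label{thm:complexity}
On receiving the $N$th sample, the algorithm of Section~\ref{sec:update} reports an optimal threshold $(X_0,X_1)$ and the sums \eqref{eq:L} in $O(\log N)$ worst-case time. It uses $O(N)$ memory.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:local}, the stored lists record an elimination of all scores. As in Theorem~\ref{thm:threshold}, undoing it gives an optimal hard fit of each $\A_k$. The fit of $\A_k$ extends that of $\A_{k+1}$, so it jumps inside the gap where the latter jumps. Step 4 follows these jumps, and its report is therefore correct.

The list $\A_0$ has at most $N+1$ gaps, and each round at least halves their number. Hence the memory is $O(N)$ and $D\leq\log_2(N+1)$. Every step spends $O(1)$ time per list.
\end{proof}

This completes the proof of the result of \cite{source}. The rate is called optimal there on account of the cost of ranking a new score. The following makes that remark precise.

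\begin{proposition}
Suppose a deterministic algorithm accesses the scores only by comparisons, and after each sample reports the largest observed score that an optimal threshold maps to $Q_0$, if there is one. Then it makes $\Omega(N\log N)$ comparisons on some stream of $N$ samples with $z_n=\pm1$.
\end{proposition}
\begin{proof}
Feed it $m=\lfloor N/3\rfloor$ distinct scores with $z=1$. Then, $m$ times, take the reported score and feed it twice with $z=-1$. Inductively, after $j$ repetitions the $j$ largest scores have weight $-1$ and the others have weight $1$. The only optimal fit sends the former to $Q_1$ and the latter to $Q_0$, so for $j<m$ the report is the $(j+1)$th largest score. The algorithm thus sorts $m$ scores, which takes at least $\log_2 m!$ comparisons in the worst case.
\end{proof}

\section{Conclusion}
Inequality \eqref{eq:key} removes any one score from the calibration problem and leaves a problem of the same kind. Removing all scores shows that a threshold is optimal for every linear loss. Removing one or two per gap in each round gives logarithmically many lists, and a new sample changes at most three entries of each. This yields the sequential algorithm, whose rate is optimal in the comparison model.

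\end{document}
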